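\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A short proof of the V-complexity formula for continuously differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let a function $f\in C^1([a,b])$ be approximated within $\varepsilon$ in the $L_1$ norm by a step function with optimal heights and equidistributed errors. A theorem of Ruijgrok says that $\varepsilon$ times the number of steps tends to $V(f)=\frac14(\int_a^b|f'|^{1/2})^2$ as $\varepsilon\to0$, and it describes the positions and heights of the steps.\\
A short, self-contained proof is given. The square root of the error on a step is compared with the integral of $\frac12|f'|^{1/2}$ over that step, and the results are added. The steps need not be short, and $f'$ may vanish on any set. If $f$ is constant on some subintervals, the positions are determined up to the identification of the points in each such subinterval.\\
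The same sum shows that $V(f)$ also governs the least number of steps among all step functions.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} V-complexity, step function, equidistribution of errors, free knots}

\section{Introduction}

One way to say how complicated a function is, is to count the steps in a staircase that follows its graph closely. Ruijgrok \cite{Rui26} makes this count for $f\in C^1([a,b])$, with a total $L_1$ error $\varepsilon$ that is shared equally among the steps. His Theorem 1 states that the number of steps behaves as $V(f)/\varepsilon$, where
\begin{align}
\label{V}
V(f)=\frac14\left(\int_a^b|f'(x)|^{1/2}\dd x\right)^2
\end{align}
is called the V-complexity of $f$. It also locates the jumps by means of a differential equation, and it identifies the heights asymptotically with the midpoint values of $f$. The purpose of this paper is to prove all of this from one elementary lemma.

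The argument in \cite{Rui26} first removes the intervals on which $f$ is constant. It then assumes that all steps are short, replaces $f$ by a tangent line on each of them, derives a recursion for the jumps and passes to a differential equation. The errors made along the way are not estimated, and the recursion divides by $|f'|^{1/2}$, which may be zero.

None of these operations is needed. If each of $N$ steps has error $\varepsilon/N$, the \emph{square roots} of the errors add up to $\sqrt{\varepsilon N}$. Each square root is also close to the integral of $\frac12|f'|^{1/2}$ over its step, and these integrals add up to $\sqrt{V(f)}$. This gives the number of steps. Stopping the sum after $k$ terms gives the position of the $k$-th jump.

Formulas like (\ref{V}) have a long history. De Boor \cite{Boo73} places the knots of a spline by equidistributing a power of a derivative. Sharp asymptotics for piecewise polynomials on optimal partitions go back to McClure \cite{McC75} and to Burchard and Hale \cite{BH75}, which are the closest earlier work. For scalar quantizers, Kreitmeier \cite{Kre13} proves that partitions with equal errors exist and are asymptotically optimal. The $L_2$ version of (\ref{V}) is derived in \cite{DB16}, under the assumption that $f$ is nearly linear on each step. Two ingredients of the present proof are also known. Inequality (\ref{sandwich}) below is the simplest case of Phillips' mean value formula for the error of best approximation \cite{Phi70}. The idea of counting pieces by adding roots of local errors occurs for polygonal approximation, see \cite{Gle79} and \cite{FSB10}. These papers are cited for priority. No result from them is assumed, and no line-by-line comparison with their proofs is made.

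What is offered here is the economy of the argument. The customary rigorous route to such a formula takes a lower bound from H\"older's inequality and an upper bound from an auxiliary knot density, which is modified near the zeros of the derivative. The partitions with equal errors then still have to be analysed. Here one observation makes it possible to treat them directly: on an interval with a small error, \emph{however long it is}, $|f'|^{1/2}$ is nearly constant. A single two-sided estimate follows, valid for every partition with small errors.

Section \ref{sectappr} states the theorem and three complements. Section \ref{exmp} gives examples which explain the form of the statement, and section \ref{concl} sums up. The proofs are in the appendices.

\section{Approximation by step functions}
\label{sectappr}

Throughout, $a<b$, $f\in C^1([a,b])$ and $V=V(f)$. The \emph{error} of a closed interval $I\subset[a,b]$, of length $|I|$, is
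\begin{align*}
E(I)=\min_{c\in\mathbb R}\int_I|f(x)-c|\dd x\,.
\end{align*}
Clearly $E(J)\le E(I)$ if $J\subset I$. For $|I|>0$, a minimizing $c$ is called an \emph{optimal height}. Every optimal height lies in $f(I)$, since moving any other $c$ towards $f(I)$ lowers the integral.

A partition $a=x_0<\dots<x_N=b$, with intervals $I_k=[x_{k-1},x_k]$, is called \emph{$\varepsilon$-equidistributed} if
\begin{align}
\label{equi}
E(I_k)=\varepsilon/N\quad(1\le k<N)\,,\qquad E(I_N)\le\varepsilon/N\,.
\end{align}
This includes the case that all $N$ errors equal $\varepsilon/N$. It also includes the output of the algorithm in \cite{Rui26}, which works from left to right, takes each $x_k$ as large as the tolerance $\varepsilon/N$ permits, and stops on reaching $b$.

For nonconstant $f$, the jumps are described in \cite{Rui26} by the equation
\begin{align}
\label{ode}
|f'(y)|^{1/2}\,\frac{\mathrm dy}{\mathrm ds}=(4V)^{1/2}\,,\qquad y(0)=a\,.
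\end{align}
This is singular at the zeros of $f'$, so it is read in its integrated form, as in Appendix A of that paper. Put
\begin{align*}
w(x)=\tfrac12|f'(x)|^{1/2}\,,\qquad W(x)=\int_a^xw(t)\dd t\,,\qquad\text{so that}\quad W(b)=\sqrt V\,.
\end{align*}
The integrated form is
\begin{align}
\label{inty}
W(y(s))/\sqrt V=s\,,\qquad 0\le s\le1\,.
\end{align}
An interval of positive length on which $f$ is constant will be called a \emph{plateau}. If $f$ has no plateau, then $W$ is strictly increasing and (\ref{inty}) defines a unique continuous function $y$. It is extended by $y(s)=b$ for $s>1$.

\begin{theorem}
\label{thm1}
Let $f\in C^1([a,b])$. For each $\varepsilon>0$ take any $\varepsilon$-equidistributed partition, with $N(\varepsilon)$ intervals, and optimal heights $q_k$ on its intervals. Then the following holds as $\varepsilon\to0$.
\begin{itemize}
\item[(a)] $\varepsilon N(\varepsilon)\to V$.
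\item[(b)] If $f$ is not constant, then, uniformly in $k$,
\begin{align}
W(x_k)/\sqrt V&=\varepsilon k/V+o(1)\,, && 0\le k\le N(\varepsilon)\,,\label{Wk}\\
q_k&=f\big((x_{k-1}+x_k)/2\big)+o(\varepsilon)\,, && 1\le k\le N(\varepsilon)\,.\label{qk}
\end{align}
In particular, if $f$ has no plateau, then, uniformly in $k$,
\begin{align}
\label{xk}
x_k=y(\varepsilon k/V)+o(1)\,,\qquad 0\le k\le N(\varepsilon)\,.
\end{align}
\end{itemize}
\end{theorem}
Appendix A contains the proof.\\

If $f$ has a plateau, (\ref{inty}) has no continuous solution running from $a$ to $b$. In \cite{Rui26} the plateaus are cut out before $y$ is constructed. Formula (\ref{Wk}) does this automatically, because two distinct points have the same value of $W$ exactly when they lie in a common plateau. It says that $x_k$ solves (\ref{inty}) at a time $s=\varepsilon k/V+o(1)$. Formula (\ref{qk}) shows that replacing the optimal heights by midpoint values adds only $o(\varepsilon)$ to the total error.

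The next theorem contains three complements, none of which is used in the proof of Theorem \ref{thm1}.

\begin{theorem}
\label{thm2}
Let $f\in C^1([a,b])$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is an $N$ such that the left-to-right algorithm with tolerance $\varepsilon/N$ produces exactly $N$ intervals. This partition is $\varepsilon$-equidistributed.
\item[(b)] Let $N_{\min}(\varepsilon)$ be the least number of intervals of any step function $q$ with $\|f-q\|_1\le\varepsilon$. Then $\varepsilon N_{\min}(\varepsilon)\to V$ as $\varepsilon\to0$.
\item[(c)] Let $f$ be nonconstant and $n=\lceil V/\varepsilon\rceil$. Put $x_0=a$, $x_n=b$, and for $0<k<n$ let $x_k$ be any solution of $W(x_k)/\sqrt V=\varepsilon k/V$. The step function $q$ which equals $f((x_{k-1}+x_k)/2)$ between $x_{k-1}$ and $x_k$ satisfies $\|f-q\|_1\le\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$.
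\end{itemize}
\end{theorem}
This is proved in Appendix B.\\

Part ($a$) deals with a circularity in (\ref{equi}), where the tolerance depends on the number of intervals that it produces. Part ($b$) is the asymptotic optimality of equidistribution. It is left as a hypothesis in \cite{Rui26}, but results of this kind are classical \cite{McC75,BH75}. Part ($c$) shows that the formulas of Theorem \ref{thm1} can be used as a construction, with their remainder terms dropped.

\section{Examples}
\label{exmp}

\begin{itemize}
\item[(a)] \textbf{Linear function.} For $f(x)=x$ on $[0,1]$, the error is $E(I)=|I|^2/4$. All $N$ errors can equal $\varepsilon/N$ only if $\varepsilon=1/(4N)$. This is why (\ref{equi}) allows a smaller error on the last interval.

\item[(b)] \textbf{A critical point.} For $f(x)=x^2$ on $[0,1]$,
\begin{align*}
E([0,x])=x^3/4\,,\qquad W(x)^2=2x^3/9\,.
\end{align*}
So the ratio of $\sqrt{E(I)}$ to $\int_Iw$ need not tend to $1$ as $I$ shrinks. Lemma \ref{lem} estimates their difference instead.

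\item[(c)] \textbf{A plateau.} For $f(x)=\max(x,0)^2$ on $[-1,1]$, the first interval of every equidistributed partition contains $[-1,0]$, so the steps do not all become short. Here $y(0)=-1$, while $y(s)=s^{2/3}$ for $0<s\le1$. Formula (\ref{Wk}) still gives $x_k=(\varepsilon k/V)^{2/3}+o(1)$ for $k\ge1$, with $V=2/9$.
\end{itemize}

\section{Conclusion}
\label{concl}

For a $C^1$ function, the square root of the local error is asymptotically additive, with density $\frac12|f'|^{1/2}$. This is inequality (\ref{sum}) below. Its full sum gives the V-complexity and its partial sums give the positions of the jumps. Combined with the Cauchy--Schwarz inequality, it shows that no other choice of steps lowers the constant $V(f)$.

\section*{Appendix A}

Let $\omega(h)=\max\{|w(x)-w(x')|:|x-x'|\le h\}$ and put
\begin{align*}
\eta(\delta)=\delta^{1/4}+\omega(\delta^{1/4})\,.
\end{align*}
Since $w$ is uniformly continuous, $\eta(\delta)\to0$ as $\delta\to0$.

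\begin{lemma}
\label{lem}
Let $I\subset[a,b]$ be a closed interval of positive length, with midpoint $m$ and optimal height $q$. If $\delta>0$ and $E(I)\le\delta$, then
\begin{align*}
\Big|\sqrt{E(I)}-\int_Iw\Big|\le\eta(\delta)\,|I|\qquad\text{and}\qquad|q-f(m)|\le3\,\eta(\delta)\sqrt\delta\,.
\end{align*}
\end{lemma}
\textbf{Proof:} Let $\mu$ and $M$ be the minimum and maximum of $w$ on $I$, so that $4\mu^2\le|f'|\le4M^2$ there. For any $c$ and $0\le t\le|I|/2$, the triangle inequality and the mean value theorem give
\begin{align}
\label{fold}
|f(m+t)-c|+|f(m-t)-c|\ \ge\ |f(m+t)-f(m-t)|\ \ge\ 8\mu^2t\,.
\end{align}
The left side integrates over $t$ to $\int_I|f-c|$, and for $c=f(m)$ it is at most $8M^2t$. Hence, for every interval $I$,
\begin{align}
\label{sandwich}
\mu|I|\le\sqrt{E(I)}\le M|I|\,.
\end{align}
The integral $\int_Iw$ lies between the same bounds, so the first claim follows from
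\begin{align}
\label{osc}
M-\mu\le\eta(\delta)\,.
\end{align}
To see (\ref{osc}), put $h=\delta^{1/4}$. If $|I|\le h$, then $M-\mu\le\omega(h)$. Otherwise, take an interval $J\subset I$ of length $h$ containing a point where $w=M$. By (\ref{sandwich}) for $J$, $h\min_Jw\le\sqrt\delta=h^2$. Therefore $M\le\min_Jw+\omega(h)\le h+\omega(h)$, which gives (\ref{osc}) since $\mu\ge0$.

For the second claim, suppose first that $\mu>0$, so that $f$ is monotone on $I$. For $c=f(m)$ the first inequality in (\ref{fold}) is then an equality for all $t$, while for any other $c$ it is strict near $t=0$. So $q=f(m)$. If $\mu=0$, then $|f'|\le4\eta(\delta)^2$ on $I$ by (\ref{osc}). Choosing $z\in I$ with $f(z)=q$ gives
\begin{align*}
(f(m)-q)^2=2\int_z^m(f(x)-q)f'(x)\dd x\le8\,\eta(\delta)^2\,\delta\,.\tag*{$\blacksquare$}
\end{align*}

\noindent\textbf{Proof} of Theorem \ref{thm1}.\\
For any partition whose errors are all at most $\varepsilon$, adding the first estimate of the lemma over $I_1,\dots,I_k$ gives
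\begin{align}
\label{sum}
\Big|\sum_{j=1}^k\sqrt{E(I_j)}-W(x_k)\Big|\le(b-a)\,\eta(\varepsilon)\,.
\end{align}
Under (\ref{equi}), with $N=N(\varepsilon)$, the sum equals $k\sqrt{\varepsilon/N}$, apart from a deficit of at most $\sqrt\varepsilon$ when $k=N$. Thus, uniformly in $k$,
\begin{align}
\label{main}
W(x_k)=\frac kN\sqrt{\varepsilon N}+o(1)\,.
\end{align}
For $k=N$ this reads $\sqrt V=\sqrt{\varepsilon N}+o(1)$, which is part (a).

If $f$ is not constant, then $V>0$. By (\ref{main}) and part (a), both $W(x_k)/\sqrt V$ and $\varepsilon k/V$ equal $k/N+o(1)$, which proves (\ref{Wk}). If there is no plateau, applying the uniformly continuous function $y$ to (\ref{Wk}) gives (\ref{xk}). Finally, (\ref{qk}) is the second estimate of the lemma with $\delta=\varepsilon/N$, because $\sqrt\delta=\varepsilon/\sqrt{\varepsilon N}=\mathcal O(\varepsilon)$. \qed

\section*{Appendix B}

\textbf{Proof} of Theorem \ref{thm2}.\\
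(a) With tolerance $\delta>0$, the algorithm starts at $a$ and moves from $u$ to
\begin{align*}
T_\delta(u)=\max\{v\in[u,b]:E([u,v])\le\delta\}\,.
\end{align*}
The function $v\mapsto E([u,v])$ is continuous, since lengthening an interval by $t$ raises its error by at most $t(\max f-\min f)$. So the maximum exists, and every step that does not reach $b$ has error exactly $\delta$. By (\ref{sandwich}) there are at most $(b-a)\max w/\sqrt\delta$ such steps. Also, $T_\delta(u)$ is nondecreasing in both $u$ and $\delta$, so lowering the tolerance cannot lower the number of steps.

Fix $\varepsilon$ and let $g(N)\ge1$ be the number of steps for $\delta=\varepsilon/N$. Then $g$ is nondecreasing and $g(N)=\mathcal O(\sqrt N)$. Let $N$ be the least positive integer with $g(N)\le N$. Either $N=1$, or $g(N)\ge g(N-1)\ge N$. In both cases $g(N)=N$, and (\ref{equi}) holds.\\

\noindent(b) Part (a) and Theorem \ref{thm1}(a) give $\limsup\varepsilon N_{\min}(\varepsilon)\le V$. Conversely, if a step function with $n$ intervals lies within $\varepsilon$ of $f$, then $\sum_jE(I_j)\le\varepsilon$. By (\ref{sum}) and the Cauchy--Schwarz inequality,
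\begin{align*}
\sqrt V-(b-a)\,\eta(\varepsilon)\le\sum_{j=1}^n\sqrt{E(I_j)}\le\sqrt{\varepsilon n}\,.
\end{align*}
Hence $\liminf\varepsilon N_{\min}(\varepsilon)\ge V$.\\

\noindent(c) Put $\sigma=\varepsilon/\sqrt V$ and $\eta=\eta(\sigma^2)$. Let $I$ be an interval of the partition, with $m$, $\mu$ and $M$ as in Appendix A. Then $\int_Iw\le\sigma$, so $|J|\min_Jw\le\sigma$ for every interval $J\subset I$. This is all that the proof of (\ref{osc}) requires when $\delta=\sigma^2$. Therefore $M-\mu\le\eta$, and on $I$
\begin{align*}
|f'|=4\mu^2+4(w-\mu)(w+\mu)\le4\mu^2+8\eta w\,.
\end{align*}
Let $d(t)\le|I|/2$ be the distance from $t$ to the nearer endpoint of $I$, so that $\int_Id=|I|^2/4$. Writing $f(x)-f(m)=\int_m^xf'$ and changing the order of integration gives
\begin{align*}
\int_I|f-f(m)|\le\int_I|f'(t)|\,d(t)\dd t\le\mu^2|I|^2+4\eta|I|\int_Iw\le\sigma\int_Iw+4\eta\sigma|I|\,.
\end{align*}
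Adding over the intervals yields $\|f-q\|_1\le\sigma\sqrt V+4\eta\sigma(b-a)=\varepsilon+o(\varepsilon)$. \qed

\end{document}
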